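# Active learning reaches the information-theoretic limit in the sparse geometric block model

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse block models with many communities have a wide regime in which the communities can be recovered but no efficient method is known. We show that this regime disappears when the graph has a latent geometry and the learner chooses which labels to query. We study a geometric block model with $n$ nodes, constant average degree and any fixed number of communities, in which each node is within range of $\Theta(n^\alpha)$ others. We determine the best accuracy achievable with $o(n)$ queries and unlimited computation, and give two linear-time algorithms that come arbitrarily close to it. The first sees only the graph and queries an arbitrarily small fraction of the nodes. The second also sees the node positions and makes only $O(n^\alpha)$ queries; its guarantee is optimal for all but countably many signal strengths. In contrast, below the Kesten–Stigum bound, local algorithms given a small fraction of random labels do barely better than guessing.

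## 1 Introduction

Community detection asks for the hidden labels of the nodes of a graph. Its standard benchmark is the stochastic block model (SBM). With $q$ equal communities, constant average degree $d$ and signal strength $\lambda$, efficient algorithms beat guessing when $d\lambda^2>1$, which is the Kesten–Stigum (KS) bound. For large $q$, exhaustive search succeeds far below this bound (Banks et al. 2016; Abbe and Sandon 2018), and it is conjectured that no efficient algorithm does (Decelle et al. 2011). Cavity calculations predict that a small random fraction of revealed labels does not rescue belief propagation (BP) there (Zhang, Moore, and Zdeborová 2014).

An active learner chooses which labels to see. Gadde et al. (2016) showed that sublinearly many queries enlarge the exact recovery region of the SBM. Chien, Tulino, and Llorca (2020) brought active learning to the geometric block model (GBM) of Galhotra et al. (2018), and argued that queries matter more in geometric graphs than in the SBM. In both works the degree is logarithmic, and the queries resolve what an unsupervised first phase has left undecided.

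We show that geometry lets queries do much more. A learner can spend its budget in a small region and solve the problem there. The solution then spreads through the graph, even far below the KS bound, and reaches the best accuracy that the data permit.

### 1.1 Contributions

We define a number $A^*=A^*(q,d,\lambda)$ through a reconstruction problem on a killed branching random walk, and prove the following.

1. No algorithm with $o(n)$ adaptive queries has accuracy above $A^*+o(1)$, even with unlimited time and known positions (Theorem 2.4).
2. From the graph alone, querying every $K$-th breadth-first layer and a few random nodes brings BP arbitrarily close to $A^*$ in linear time (Theorem 4.1).
3. With known positions, one batch of $O(n^\alpha)$ queries suffices, again in linear time, for all but countably many $\lambda$ (Theorem 4.4). The model exponent $\alpha$ may be any number in $(0,1)$.

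For example, take $q$ large, $\lambda=1/q$ and $d=Cq\log q$. Then $d\lambda^2$ is close to zero, and local algorithms with a small random sample of labels have accuracy close to $1/q$. Yet $A^*\ge1-1/q$ (Proposition 2.5).

Our model is a sparse relative of the two-radius GBM, in which nearby nodes are joined with a small label-dependent probability. It has linearly many isolated nodes, so we measure accuracy rather than exact recovery. We assume that the parameters are known, and we do not optimize constants. Our lower bound for random labels covers local algorithms only. We leave open whether $O(n^\alpha)$ queries suffice for an efficient algorithm when the positions are hidden.

### 1.2 Related work

**Geometric block models.** Sufficient conditions for exact recovery in the GBM were given by Galhotra et al. (2023) and improved by Yu and Su (2026). Models with random edges between nearby nodes were studied by Sankararaman and Baccelli (2018) and by Avrachenkov, Bobu, and Dreveton (2021). With known positions and logarithmic degree, sharp exact recovery thresholds are known (Gaudio, Niu, and Wei 2024; Gaudio and Jin 2026). These results do not address the computational gap at constant degree.

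**Spatial coupling.** The idea that a seed can launch a decoding wave comes from coding theory and compressed sensing, where it is called threshold saturation (Kudekar, Richardson, and Urbanke 2011; Krzakala et al. 2012; Kumar et al. 2014; recently Kasai 2026). Sliding-window decoding has the same origin (Iyengar et al. 2012). Closest to us, Barbier et al. (2016) prove threshold saturation for rank-one matrix estimation, which covers a dense two-community model.

Those analyses concern a designed coupling known to the decoder. They follow density evolution on a fixed number of growing blocks, so the seed is a fixed fraction of the system. Here, Algorithm 1 must find its seeds in an unknown geometry, and Algorithm 2 must keep its wave stable for polynomially many rounds. Our optimality proof also needs no potential function or formula for the mutual information.

**Borrowed tools.** Theorem 2.4 uses the pinning argument of Montanari (2008). Proposition 2.5(a) is a variant of robust non-reconstruction (Janson and Mossel 2004; see also Kanade, Mossel, and Schramm 2016). Cutting a graph at every $K$-th layer is due to Baker (1994).

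## 2 Notation and the sparse geometric block model

Fix $q\ge2$, $d>1$, $\alpha\in(0,1)$ and a nonzero $\lambda\in(-\frac1{q-1},1)$. Put
$$W_{ij}=1-\lambda+\lambda q\mathbf 1\{i=j\},\qquad \mathbf M=\mathbf W/q,\qquad N=n^\alpha,\qquad \Lambda=n/N.$$
The matrix $\mathbf M$ is stochastic, invertible and entrywise positive. Let $\Delta$ be the probability simplex on $[q]$ and $\pi$ its center. "With high probability" means with probability $1-o(1)$.

**Definition 2.1 (Sparse GBM).** The node positions $X_u$ form a Poisson process of intensity $N$ on a circle of length $\Lambda$. The labels $\sigma_u\in[q]$ are independent and uniform. In the graph $G=(V,E)$, two nodes $u,v$ at distance at most $1$ are joined independently with probability $dW_{\sigma_u\sigma_v}/(2N)$. Other pairs are never joined.

A query returns one label. The *accuracy* of an estimate $\hat\sigma$ is $n^{-1}\mathbb E|\{u:\hat\sigma_u=\sigma_u\}|$. By the Mecke formula, this is the probability of success at a *typical node*, meaning an extra node added at a uniform position.

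**Beliefs.** An *experiment* is an observation about a uniform label. Its *belief law* $\mu$ is the law of the posterior, a measure on $\Delta$ with mean $\pi$. The best guess succeeds with probability $\operatorname{acc}(\mu)=\int\max_ip_i\,d\mu$. Let $\top$ and $\bot$ be the belief laws of full information and of no information.

Write $\mu\succeq\mu'$ if $\mu(f)\ge\mu'(f)$ for every continuous convex $f$. By Blackwell's theorem (1953), this holds exactly when the second experiment can be simulated from the first by a Markov kernel. Monotone families of belief laws converge weakly, since differences of convex functions are dense in $C(\Delta)$.

**The tree.** Start from a root at $x\in\mathbb R$ with a uniform label. Each node has $\operatorname{Poi}(d)$ children, displaced by independent uniform steps in $[-1,1]$. Labels pass from parent to child through $\mathbf M$. The shape and positions carry no information about the labels. If independent experiments on the children give posteriors $p^1,\dots,p^k$, the posterior of the root is
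$$\operatorname{BP}(p^1,\dots,p^k)_i\ \propto\ \prod_l(\mathbf Wp^l)_i .$$
This rule does not involve positions. Since $\mathbf W>0$, it is Lipschitz in each argument, uniformly in $k$.

A *profile* $\mu=(\mu_y)$ assigns a belief law to each position. Let $F_0[\mu]_x$ be the belief law of a root at $x$ when a child at $y$ is observed through $\mu_y$. Put $F_\epsilon=\epsilon\top+(1-\epsilon)F_0$. This corresponds to revealing, or *pinning*, the root's label with probability $\epsilon$. The map $F_\epsilon$ is monotone and weakly continuous.

**Definition 2.2 (Droplet).** Start from the profile equal to $\top$ on $[-L,L]$ and $\bot$ elsewhere. Repeatedly apply $F_\epsilon$ and reset the profile to $\bot$ outside $[-L,L]$. The decreasing limit is the *droplet* $\nu^{\epsilon,L}$. Define
$$\nu^\epsilon=\lim_{L\to\infty}\nu_0^{\epsilon,L},\qquad \nu^*=\lim_{\epsilon\downarrow0}\nu^\epsilon,\qquad A^*=\operatorname{acc}(\nu^*).$$

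The $k$-th iterate describes the tree pruned on leaving $[-L,L]$, with pins at rate $\epsilon$ and all labels revealed at depth $k$. The limits are monotone, and
$$\nu_x^{\epsilon,L}=F_\epsilon[\nu^{\epsilon,L}]_x\preceq\nu^\epsilon\qquad(|x|\le L).\tag{1}$$
Each of these laws, viewed as a function of $(d,\lambda)$, satisfies
$$\nu(d,s\lambda)\preceq\nu(sd,\lambda)\preceq\nu(d,\lambda)\qquad(0<s<1).\tag{2}$$
Indeed, an edge of strength $s\lambda$ has strength $\lambda$ with probability $s$ and strength $0$ otherwise. Revealing which case occurred can only help, and so can adding children.

We use the standard reduction to trees (Mossel, Neeman, and Sly 2015).

**Lemma 2.3.** Fix $T$, and consider $G$ or its restriction to an arc. The radius-$T$ balls of one or two added nodes are within $o(1)$ in total variation of independent trees, pruned on leaving the arc. Given the graph, the positions and all other labels, the posterior of the labels at depth less than $T$ is, with high probability, $1+o(1)$ times their tree posterior given the labels at depth $T$.

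*Proof.* Ball sizes are tight. Each explored node has a Poisson process of new neighbors, with intensity $1-o(1)$ times that in the tree. The two posteriors differ only through non-edges. For a node with label $i$, these contribute the factor $\exp(-\frac d{2N}\sum_wW_{i\sigma_w}+o(1))$, where $w$ runs over the nodes within range. The rows of $\mathbf W$ have equal sums, so the law of large numbers makes this factor independent of $i$ up to $1+o(1)$. ∎

### 2.1 Limits of active and passive learning

**Theorem 2.4.** Let $\Xi$ be any random variable with at most $e^{\gamma n}$ values. For every $\epsilon\in(0,1)$, any estimate based on $(G,X,\Xi)$ has accuracy at most
$$\operatorname{acc}(\nu^\epsilon)+\sqrt{\gamma/(2\epsilon)}+o(1).$$
In particular, any algorithm making $o(n)$ adaptive queries has accuracy at most $A^*+o(1)$.

The bound $A^*+o(1)$ also applies to unsupervised algorithms scored under the best permutation of the labels, since that permutation can be taken as $\Xi$.

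Call an algorithm *local* if its output at $u$ depends only on a ball of fixed graph radius around $u$, including the positions and revealed labels there.

**Proposition 2.5.**

(a) Suppose that $d\lambda^2<1$ and labels are revealed independently with probability $\epsilon$. Every local algorithm has accuracy at most $1/q+C\sqrt\epsilon+o(1)$, where $C$ depends only on $q,d,\lambda$.

(b) There is an absolute constant $C_0$ such that $A^*\ge1-1/q$ whenever $q\ge3$, $\lambda\ge1/q$ and $d\ge C_0q\log q$.

## 3 Active learning algorithms in the sparse GBM

Both algorithms have a query phase that creates a droplet and an inference phase that carries it through the graph. Algorithm 1 uses breadth-first layers as a substitute for positions.

> **Algorithm 1: Layer queries with BP**
>
> **Input:** $G$ and constants $\epsilon,K,T$.
>
> **Phase 1.** Choose a uniform node $o$ of the largest component, and compute the graph distances $D(u)$ from $o$. Choose a uniform residue modulo $K$, and query every node whose distance is finite and has that residue. Also query each node independently with probability $2\epsilon$.
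>
> **Phase 2.** Run $T$ rounds of BP. A queried node always sends the point mass at its label. Any other node initially sends $\pi$. In each round it sends to each neighbor the BP function of the messages from its other neighbors.
>
> **Output:** At each unqueried node, the most likely label under the BP function of all its incoming messages.

Algorithm 2 moves a single droplet around the circle and corrects its own errors without further labels. A *channel* $\mathbf C$ is a stochastic matrix from $[q]$ to a finite alphabet $\mathcal A\subset\Delta$. Its *triple law* is
$$\Gamma(\mathbf C)=\frac1q\sum_i(\mathbf{MC})_i^{\otimes3},$$
where $(\mathbf{MC})_i$ is the $i$-th row. This is the law of the channel outputs at three neighbors of a common node, so it can be estimated without labels.

Let $L$ and $1/\delta$ be integers. The *window* of round $t$ is $[t\delta-L,t\delta+L)$. It consists of $J=2L/\delta$ cells of width $\delta$. The cell in *slot* $j\in[J]$ starts at $t\delta+x_j$, where $x_j=-L+(j-1)\delta$. Each slot has a target channel and a finite list of candidate channels, and each candidate has a repair kernel on $\mathcal A$. These tables, and a randomized decision rule $g$, are constants fixed in Section 4.2.

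> **Algorithm 2: A self-correcting sliding window**
>
> **Input:** $G$, the positions, and the constants above.
>
> **Phase 1.** Query all nodes in $[-2L,L)$. Declare each node a *probe* independently with probability $N^{-1/2}$, and assign each probe a uniform slot. Probes take no part in message passing. In round $0$, each node in the window passes its label through its slot's target channel. It uses the result as its belief and as all its outgoing messages.
>
> **Phase 2.** Nodes outside the current window have belief $\pi$ and send $\pi$. For $t=1,\dots,\lfloor(\Lambda-2L)/\delta\rfloor$, treat the cell in each slot $j$ as follows.
>
> 1. Each node computes a *raw* belief and raw outgoing messages by BP from the messages of round $t-1$, and rounds them to $\mathcal A$.
> 2. Take the probes in the cell that are assigned to slot $j$ and have exactly three non-probe neighbors in the cell. Record the raw beliefs of those neighbors in random order. Select the candidate whose triple law is nearest to the empirical one.
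> 3. Each node applies that candidate's repair kernel to its raw belief and raw messages, using one fresh random number for all of them. The results are its belief and messages for round $t$.
> 4. If $x_j=0$, each node applies $g$ to its raw belief to obtain its estimate.
>
> **Output:** These estimates and the queried labels, with arbitrary labels at the remaining probes.

With their constants fixed, both algorithms use $O(|V|+|E|)$ arithmetic operations. For Algorithm 2, this is because each node lies in at most $J$ windows.

## 4 Analysis of algorithms

We derive each guarantee from a few lemmas, which are proved in the Supplement.

### 4.1 Analysis of Algorithm 1

**Theorem 4.1.** For all $\beta,\eta\in(0,1)$ there are constants $\epsilon,K,T$ such that Algorithm 1, stopped if it would exceed $\beta n$ queries, has accuracy at least $A^*-\eta$ for large $n$.

Letting $\beta,\eta\to0$ slowly and using Theorem 2.4 shows that $A^*$ is exactly the optimal accuracy with $o(n)$ queries, whether or not the positions are known.

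The first lemma says that doubling the pinning rate lets a droplet move.

**Lemma 4.2.** Let $0<\epsilon\le1/2$, $\nu=\nu^{\epsilon,L}$ and $c_\epsilon=2\epsilon e^{-d}/d$.

(a) Consider an experiment with belief law $F_0[\mu]_x$. Let $\mathcal E$ be an event determined by its outcome and independent of the label, with $\mathbb P(\mathcal E)\le\epsilon e^{-d}$. If $\mu'$ is the belief law when the outcome is withheld on $\mathcal E$, then $2\epsilon\top+(1-2\epsilon)\mu'\succeq F_\epsilon[\mu]_x$.

(b) If $\mu_y\succeq\nu_{y-z}$ for all $y$, and $|z'-z|\le c_\epsilon$, then $F_{2\epsilon}[\mu]_y\succeq\nu_{y-z'}$ for all $y$.

The second lemma describes the breadth-first search. Let $\zeta>0$ solve $\zeta=1-e^{-d\zeta}$, so that $\zeta$ is the survival probability of the tree. For a search from a typical node $o$, placed at $0$, put
$$h_t(x,i)=\frac d{2N}\sum_{w:\,D(w)\le t,\ |X_w-x|\le1}W_{i\sigma_w},\qquad h_t(x)=\frac1q\sum_ih_t(x,i),$$
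$$\Psi[h](x)=\frac d2\int_{x-1}^{x+1}(1-e^{-h(y)})\,dy .$$
Call $o$ *good* if $\max_xh_t(x)\ge d\zeta/2$ for some $t\le\log^2n$.

**Lemma 4.3.** Let $\gamma\in(0,d\zeta)$ and $\tau(x)=\min\{t:h_t(x)\ge\gamma\}$.

(a) With high probability, uniformly in $t,x,i$,
$$h_t(x,i)=h_t(x)+o(1),\qquad h_{t+1}=\Psi[h_t]+o(1),\qquad h_t\le d\zeta+o(1).$$

(b) For all $\kappa,L>0$ there is $k_1$ such that, with high probability, every pair $(t,z)$ with $h_t(z)\ge\gamma$ satisfies $h_{t+k_1}\ge d\zeta-\kappa$ on $[z-L,z+L]$.

(c) $\mathbb P(o\text{ is good})\to\zeta$. The rooted model used by Algorithm 1 is within $o(1)$ in total variation of the model with a typical root conditioned to be good.

(d) For all $k_2,\eta>0$ there is $R$ such that the following holds with high probability when $o$ is good. The function $\tau$ is finite, and for all but an $\eta$ fraction of positions $x$ there is $z$ with $|z-x|\le R$ and $\tau(z)\le\tau(x)-k_2$.

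*Proof of Theorem 4.1.* We prove the bound $A^*-5\eta$, which suffices. Choose $\epsilon,K$ with $2\epsilon+1/K\le\beta\eta$. By Markov's inequality, the budget is exceeded with probability at most $\eta$. Choose $L$ with $\operatorname{acc}(\nu_0^{\epsilon,L})\ge A^*-\eta$, and write $\nu=\nu^{\epsilon,L}$.

Let $0<\gamma<\min(\eta,d\zeta)$ and $\kappa=\epsilon e^{-d}/(3d)$. Choose $k$ so that the tree reaches depth $k$ with probability at most $\zeta+\kappa$. Take $k_1$ from Lemma 4.3(b), and take $R$ from Lemma 4.3(d) with $k_2=K+k_1+1$. Finally, take $T\ge k+1+R/c_\epsilon$.

*Step 1: the choice of queries carries no local information about the labels.* Let $v$ be a typical node at $x$, and explore its radius-$T$ ball $\mathcal B$. The unexplored nodes form a Poisson process whose intensity is reduced by a relative amount $O(|\mathcal B|/N)$ on a bounded arc. This changes its law by $o(1)$ in total variation. We may therefore take $\mathcal B$ to be the tree and $G'=G-\mathcal B$ to be an independent copy of the model. The depth-$T$ nodes, called leaves, attach to $G'$ independently.

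Goodness depends only on the nodes within distance $\log^2n$ of $o$. By Lemma 4.3(c), we may thus condition on a graph $G'$ in which $o$ is good and the conclusions of that lemma hold. From now on, $h_t$ and $\tau$ refer to $G'$.

For a leaf $l$, let $\xi_l$ be one plus the least distance in $G'$ from $o$ to a neighbor of $l$. With high probability the radius-$3T$ ball of $v$ is a tree. In that case, considering where a shortest path first enters $\mathcal B$ gives
$$D(u)=\min_l\{\xi_l+\operatorname{dist}_{\mathcal B}(l,u)\}\qquad(u\in\mathcal B).$$
The $\xi_l$ are conditionally independent. By Lemma 4.3(a), whatever the label of $l$,
$$\mathbb P(\xi_l>t+1)=e^{-h_t(X_l)}+o(1)\quad\text{uniformly in }t.$$
By parts (a) and (b), applied with arbitrarily small constants, all but an arbitrarily small part of the law of $\xi_l$ lies on $\infty$ and on a bounded number of consecutive integers. Hence its laws for different labels agree up to $o(1)$ in total variation.

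We may therefore assume that the law of $\xi_l$ depends only on $X_l$. Then the queried subset of $\mathcal B$ is independent of the labels given the tree. Consequently, BP computes the exact posterior of $\sigma_v$ given the queried labels in $\mathcal B$.

*Step 2: one queried layer is as informative as everything behind it.* Discard the $\eta$ fraction of positions $x$ excluded by Lemma 4.3(d), and fix the corresponding $z$. Define $D^\downarrow(u)\ge D(u)$ by restricting the minimum above to leaves descended from $u$. Induction up the tree, using $h_{t+1}=\Psi[h_t]+o(1)$, gives
$$\mathbb P(D^\downarrow(u)>t+1\mid X_u=y)=e^{-h_t(y)}+o(1).\tag{3}$$

Call $u$ *flagged* if $D^\downarrow(u)\le\tau(x)-K$. By (3), $D(v)=D^\downarrow(v)$ exceeds $\tau(x)$ with probability at least $1-\gamma-o(1)$. On this event, the values of $D$ along a path from $v$ to a flagged node cover every residue modulo $K$, so the path contains a queried node. Revealing the flagged labels therefore leaves the posterior of $\sigma_v$ unchanged. At a cost of $\gamma+o(1)$, it suffices to study an observer who sees the flagged labels and the pins of rate $2\epsilon$.

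*Step 3: the flags create a droplet.* Consider a node at depth $T-k$ and position in $[z-L,z+L]$. Since $\tau(x)-K-1\ge\tau(z)+k_1$, equation (3) shows that it is flagged with probability at least $\zeta-\kappa-o(1)$. A flagged node has a descendant at depth $T$. Hence the probability of having such a descendant without being flagged is at most $3\kappa$.

Now let $u$ have depth $T-k-1$ and position $y\in[z-L,z+L]$. Let $\mathcal E$ be the event that some child of $u$ in this interval is unflagged and has a descendant at depth $T$. It is independent of the labels, and $\mathbb P(\mathcal E)\le3\kappa d=\epsilon e^{-d}$.

Outside $\mathcal E$, the observer can simulate at every child the experiment that defines the $k$-th iterate of Definition 2.2, shifted by $z$. For a flagged child the observer knows the label. For a child without descendants at depth $T$, the experiment involves only pins. By Lemma 4.2(a), the observer's belief law from the subtree of $u$ dominates $\nu_{y-z}$.

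*Step 4: the droplet moves to the root.* Apply Lemma 4.2(b) at each of the remaining $T-k-1$ levels, moving the center from $z$ to $x$. The belief law at $v$ then dominates $\nu_0$. Adding up the losses gives accuracy at least $A^*-4\eta-o(1)$. ∎

### 4.2 Analysis of Algorithm 2

Let $A^*_-=\lim_{s\uparrow1}A^*(q,d,s\lambda)$. By (2), $A^*$ is monotone in $\lambda$ on each side of zero. Thus, for fixed $q$ and $d$, we have $A^*_-=A^*$ for all but countably many $\lambda$.

**Theorem 4.4.** For every $\eta>0$, the constants of Algorithm 2 can be chosen so that it makes $O(n^\alpha)$ queries with high probability and has accuracy at least $A^*_--\eta$ for large $n$.

Pins cost linearly many queries, so we first remove them from the droplet.

**Lemma 4.5.** $\lim_{s\uparrow1}\nu^0(d,s\lambda)=\lim_{s\uparrow1}\nu^*(d,s\lambda)$.

Fix $s<1$ and $L\ge1$, let $\nu=\nu^{0,L}(d,s\lambda)$, and suppose that $\nu_0\ne\bot$. Let $\tilde\nu_x$ be the image of $\nu_x$ under $p\mapsto\pi+s(p-\pi)$. Shrinking the beliefs by $s$ has the same effect on $\mathbf Wp$ as multiplying $\lambda$ by $s$. At the true signal strength we therefore have
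$$F_0[\tilde\nu]_x=\nu_x\qquad(|x|\le L).\tag{4}$$
Thus a BP step returns more information than the next step needs. The surplus pays for the errors.

Write $[\mu](i,dp)=p_i\,\mu(dp)$ for the joint law of a label and its posterior. We compare joint laws in the Wasserstein distance for the metric $\mathbf 1\{i\ne i'\}+\|p-p'\|_1$. We identify a channel with its joint law under a uniform input.

**Lemma 4.6.** There is $\kappa_0>0$ with the following property. For any $|x|\le L$ and any finite $\mathcal A\subset\Delta$, let $\mathcal S_x$ be the compact set of channels within distance $\kappa_0$ of $[\nu_x]$. Then:

(a) For every $\mathbf C\in\mathcal S_x$, some Markov kernel applied to its output turns it into exactly $[\tilde\nu_x]$.

(b) The map $\Gamma$ is injective on $\mathcal S_x$.

The algorithm runs for $\Theta(n^{1-\alpha})$ rounds, far beyond the depth to which $G$ resembles a tree. The next lemma shows that each single round nevertheless follows the tree recursion. A *test node* for a cell in round $t$ is a new node placed uniformly in that cell, with a uniform label and fresh edges. Its raw belief is the rounded BP function of its neighbors' beliefs from round $t-1$.

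**Lemma 4.7.** With probability $1-n^{-\omega(1)}$, in every round $t\ge1$ and every cell of the window, the empirical law of (label, raw belief) is within $o(1)$ in total variation of the corresponding law for a test node.

*Proof of Theorem 4.4.* If $A^*_-=1/q$, a uniformly random decision rule suffices. Otherwise, Lemma 4.5 gives $s,L$ with $\nu_0\ne\bot$ and $\operatorname{acc}(\nu_0)\ge A^*_--\eta/4$. Let $g$ output $i$ with probability proportional to $e^{bp_i}$, where $b$ is large enough that $\sum_ip_ig_i(p)\ge\max_ip_i-\eta/4$.

Let $\kappa$ and $\delta$ be small, and let $\mathcal A$ be a $\kappa/2$-net of $\Delta$. The target channel of slot $j$ is $[\tilde\nu_{x_j}]$, rounded to $\mathcal A$. The candidates form a fine net of $\mathcal S_{x_j}$. Their repair kernels are those of Lemma 4.6(a), followed by rounding.

We show by induction on $t$ that, in each slot $j$,
$$\text{the empirical law of (label, belief) is within }\kappa\text{ of }[\tilde\nu_{x_j}].\tag{5}$$
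Each concentration statement below fails with probability $n^{-\omega(1)}$, so a union bound covers all rounds. Every cell contains $(1+o(1))\delta N/q$ nodes of each label. Hoeffding's inequality gives (5) in round $0$.

Assume (5) in round $t-1$, and consider a test node with label $i$ in slot $j$. Up to $o(1)$, its neighbors in a cell fully within range form a Poisson process of pairs $(i',p)$. The intensity is $\frac{d\delta}2W_{ii'}$ times the empirical law of that cell. We compare these neighbors with the children of the root in (4) at $x=x_j$.

The shift of the window and the partly covered cells cost $O(\delta)$. Replacing positions by cell endpoints also costs $O(\delta)$, since (1) makes $x\mapsto\nu_x$ Lipschitz in total variation on $[-L,L]$. Coupling the beliefs by (5) costs $O(\kappa)$. Because BP is Lipschitz, Lemma 4.7 shows that the empirical channel $\mathbf C$ from labels to raw beliefs satisfies
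$$\operatorname{dist}(\mathbf C,[\nu_{x_j}])\le C_1(\kappa+\delta),\tag{6}$$
where $C_1$ does not depend on $\kappa,\delta$ or $t$. We choose $\kappa,\delta$ so that the right side is at most $\kappa_0$. Then $\mathbf C\in\mathcal S_{x_j}$.

The probes used for this cell and slot have not been examined before. They supply $\Theta(\sqrt N)$ conditionally independent triples with law $\Gamma(\mathbf C)+o(1)$. By Lemma 4.6(b) and compactness, the inverse of $\Gamma$ is uniformly continuous. If the net of candidates is fine enough, the selected candidate is therefore within $\kappa/10$ of $\mathbf C$ in total variation.

Markov kernels contract total variation, and our metric has diameter $3$. By Hoeffding's inequality, the repaired beliefs have empirical law within $3\kappa/10+\kappa/2+o(1)<\kappa$ of $[\tilde\nu_{x_j}]$. This restores (5).

Every unqueried non-probe node passes through the slot with $x_j=0$. The function $(i,p)\mapsto g_i(p)$ is Lipschitz. For small $\kappa,\delta$, (6) thus gives accuracy at least $\operatorname{acc}(\nu_0)-\eta/2-o(1)$. The number of queries is Poisson with mean $3LN$. ∎

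## References

- Abbe, E., and Sandon, C. 2018. Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.*
- Avrachenkov, K.; Bobu, A.; and Dreveton, M. 2021. Higher-order spectral clustering for geometric graphs. *J. Fourier Anal. Appl.*
- Baker, B. 1994. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM.*
- Banks, J.; Moore, C.; Neeman, J.; and Netrapalli, P. 2016. Information-theoretic thresholds for community detection in sparse networks. *COLT.*
- Barbier, J.; Dia, M.; Macris, N.; Krzakala, F.; Lesieur, T.; and Zdeborová, L. 2016. Mutual information for symmetric rank-one matrix estimation: A proof of the replica formula. arXiv:1606.04142.
- Blackwell, D. 1953. Equivalent comparisons of experiments. *Ann. Math. Statist.*
- Chien, E.; Tulino, A. M.; and Llorca, J. 2020. Active learning in the geometric block model. *AAAI.*
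- Decelle, A.; Krzakala, F.; Moore, C.; and Zdeborová, L. 2011. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E.*
- Gadde, A.; En Gad, E.; Avestimehr, S.; and Ortega, A. 2016. Active learning for community detection in stochastic block models. *ISIT.*
- Galhotra, S.; Mazumdar, A.; Pal, S.; and Saha, B. 2018. The geometric block model. *AAAI.*
- Galhotra, S.; Mazumdar, A.; Pal, S.; and Saha, B. 2023. Community recovery in the geometric block model. *JMLR.*
- Gaudio, J., and Jin, A. 2026. Exact recovery in the geometric hidden community model. arXiv:2601.17591.
- Gaudio, J.; Niu, X.; and Wei, E. 2024. Exact community recovery in the geometric SBM. *SODA.*
- Iyengar, A., et al. 2012. Windowed decoding of protograph-based LDPC convolutional codes over erasure channels. *IEEE Trans. Inf. Theory.*
- Janson, S., and Mossel, E. 2004. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.*
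- Kanade, V.; Mossel, E.; and Schramm, T. 2016. Global and local information in clustering labeled block models. *IEEE Trans. Inf. Theory.*
- Kasai, K. 2026. Threshold saturation from a bounded region in multidimensional spatially coupled codes over the BEC. arXiv:2609.24568.
- Kruskal, J. 1977. Three-way arrays: Rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*
- Krzakala, F.; Mézard, M.; Sausset, F.; Sun, Y.; and Zdeborová, L. 2012. Statistical-physics-based reconstruction in compressed sensing. *Phys. Rev. X.*
- Kudekar, S.; Richardson, T.; and Urbanke, R. 2011. Threshold saturation via spatial coupling. *IEEE Trans. Inf. Theory.*
- Kumar, S.; Young, A.; Macris, N.; and Pfister, H. 2014. Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels. *IEEE Trans. Inf. Theory.*
- Montanari, A. 2008. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
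- Mossel, E.; Neeman, J.; and Sly, A. 2015. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields.*
- Sankararaman, A., and Baccelli, F. 2018. Community detection on Euclidean random graphs. *SODA.*
- Weinberger, H. 1982. Long-time behavior of a class of biological models. *SIAM J. Math. Anal.*
- Yu, F., and Su, Y. 2026. Exact recovery in the geometric block model via graph repair. arXiv:2612.38401.
- Zhang, P.; Moore, C.; and Zdeborová, L. 2014. Phase transitions in semisupervised clustering of sparse networks. *Phys. Rev. E.*

# Supplement

## A Proof of Theorem 2.4

Cut the circle into arcs of length $2L$ and one shorter arc. Let $G_0$ consist of the edges inside the arcs, and let $Z$ consist of $\Xi$ and the remaining edges. Those edges depend on $\sigma$ only through the nodes within distance $1$ of a cut. Hence
$$I(\sigma;Z\mid G_0,X)\le\gamma n+(n/L+2N)\log q=:\delta n.$$

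Give the nodes independent uniform times in $[0,1]$. Let $\mathcal O_t^u$ consist of $G_0$, $X$ and the labels of the nodes other than $u$ with time less than $t$. Applying the chain rule in order of time gives
$$\int_0^\epsilon\mathbb E\sum_uI(\sigma_u;Z\mid\mathcal O_t^u)\,dt\le\delta n.$$
For a typical $u$ and a uniform $t\in[0,\epsilon]$, the mean information is thus at most $\delta/\epsilon$. By Pinsker's inequality, withholding $Z$ lowers the success probability by at most $\sqrt{\delta/(2\epsilon)}$.

Once $Z$ is withheld, raise the pinning rate to $\epsilon$ and reveal all labels at $G_0$-distance at least $T$ from $u$. By Lemma 2.3, the resulting belief law converges to the $T$-th iterate of Definition 2.2. The shorter arc holds only $o(n)$ nodes. Letting $T\to\infty$ and using (1), we bound the accuracy by $\operatorname{acc}(\nu^\epsilon)+\sqrt{\delta/(2\epsilon)}+o(1)$. Now let $L\to\infty$.

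For the last assertion, fix the algorithm's coin flips and let $\Xi$ be its string of answers. Let $\gamma\to0$ and then $\epsilon\to0$. ∎

## B Proof of Proposition 2.5

(a) By Lemma 2.3 we may work on the tree. Put $\langle a,b\rangle=\frac1q\sum_ia_ib_i$. For an experiment with posterior $p$, let $a=qp$ and $\chi_a=\mathbb E\langle a-1,a-1\rangle$.

Consider two conditionally independent experiments $a,b$, where all $b_i\ge w:=\min_{ij}W_{ij}$. Take expectations under the product of their marginal laws, and put $\xi=\langle a-1,b-1\rangle$. Their combination satisfies
$$1+\chi_{ab}=\mathbb E\frac{\langle a^2,b^2\rangle}{1+\xi}=\mathbb E\Big[\langle a^2,b^2\rangle\Big(1-\xi+\frac{\xi^2}{1+\xi}\Big)\Big].$$
The first of the three terms is $1+\chi_a+\chi_b+O(\chi_a\chi_b)$. The second is $O(\chi_a\chi_b)$, because $\mathbb E[a_i^2(a_j-1)]=\mathbb E[(a_i^2-1)(a_j-1)]=O(\chi_a)$, and likewise for $b$. The third is also $O(\chi_a\chi_b)$, because $1+\xi\ge w$ and $\mathbb E\xi^2\le\chi_a\chi_b$. Hence, for some constant $C'$,
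$$1+C'\chi_{ab}\le(1+C'\chi_a)(1+C'\chi_b).$$

Let $\chi_T$ be the value for the tree of depth $T$. A child contributes $b=\mathbf Wp$, for which $\chi_b=\lambda^2\chi_T$. Averaging over the number of children gives
$$\chi_{T+1}\le q\epsilon+\frac{e^{C'd\lambda^2\chi_T}-1}{C'},\qquad\chi_0\le q\epsilon.$$
Since $d\lambda^2<1$, for small $\epsilon$ this yields $\chi_T=O(\epsilon)$ uniformly in $T$. The accuracy is at most $1/q+\sqrt{\chi_T}$. Larger values of $\epsilon$ are covered by increasing $C$.

(b) By (2), we may take $\lambda=1/q$. We show that every iterate defining $\nu^{0,1}$ has accuracy at least $1-1/q$ on $[-1,1]$. This holds initially.

For the inductive step, thin the children in $[-1,1]$ to a $\operatorname{Poi}(d/2)$ number. By symmetry, each child's best guess can be degraded so that it copies the child's label with probability $1/2$ and is uniform otherwise. Put $m=d/(2q)$. Given the root label, the numbers of guesses of each label are independent Poisson variables. The mean is at least $4m/3$ for the root's label and at most $m$ for the others. By the Chernoff bound, a plurality vote errs with probability at most $qe^{-cm}$ for an absolute $c>0$. This is at most $1/q$ when $C_0$ is large. ∎

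## C Proof of Lemma 4.2

(a) Let $f$ be convex. After subtracting an affine function, we may assume $f\ge0=f(\pi)$. Put $\rho=F_0[\mu]_x$. The root has no children with probability $e^{-d}$, so $\rho(f)\le(1-e^{-d})\top(f)$. The posterior has mean $\pi$ conditionally on $\mathcal E$, so $\mu'(f)\ge\rho(f)-\mathbb P(\mathcal E)\top(f)$. The integrals of $f$ under the two sides of the claimed inequality therefore differ by
$$\epsilon\big(\top(f)-\rho(f)\big)-(1-2\epsilon)\big(\rho(f)-\mu'(f)\big)\ge\big(\epsilon e^{-d}-\mathbb P(\mathcal E)\big)\top(f)\ge0.$$

(b) The claim is trivial if $|y-z'|>L$. Otherwise, put $y'=y+z-z'$. By (1) and monotonicity, $\nu_{y-z'}\preceq F_\epsilon[\mu]_{y'}$. Give roots at $y$ and $y'$ the same children on their common range. Let $\mathcal E$ be the event that the second root has a further child. It is independent of the label and has probability at most $d|y-y'|/2\le\epsilon e^{-d}$. The experiment at $y$ can simulate the one at $y'$ with its outcome withheld on $\mathcal E$. Now apply (a). ∎

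## D Proof of Lemma 4.3

We use the following case of Weinberger's spreading theorem (1982). Let
$$c^*=\inf_{\theta>0}\frac1\theta\log\frac{d\sinh\theta}\theta>0.$$
If $f:\mathbb R\to[0,d\zeta]$ is continuous and not identically zero, and $0<c<c^*$, then $\min_{|y|\le ck}\Psi^k[f](y)\to d\zeta$ as $k\to\infty$.

(a) Let $e^{-g_t(y,j)}$ be the probability that a new node at $y$ with label $j$ has no neighbor in layers $0,\dots,t$. Then $g_{-1}=0$ and $g_t(y,j)=(1+O(1/N))h_t(y,j)$. Given these layers, layer $t+1$ is a Poisson process with intensity
$$\tfrac Nq\big(e^{-g_{t-1}(y,j)}-e^{-g_t(y,j)}\big)\,dy.\tag{7}$$

Fix an arc $I$ of length $2$. The number of label-$j$ nodes of $I$ in layers $1,\dots,t+1$, minus $\frac Nq\int_I(1-e^{-g_t(y,j)})\,dy$, is a martingale. Its increments are centered Poisson variables of total conditional variance at most $2N$. By the exponential maximal inequality, it stays within $N^{2/3}$ of zero except with probability $e^{-\Omega(N^{1/3})}$. A union bound over a grid of mesh $N^{-1/3}$ gives, uniformly,
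$$h_{t+1}(x,i)=\sum_jM_{ij}\Psi[h_t(\cdot,j)](x)+o(1).\tag{8}$$

Consider (8) without its error, and let $m=\min_{ij}M_{ij}$. Suppose that $h(y,i)\ge b\,h(y,j)$ for all $y,i,j$, where $0\le b\le1$. By concavity, $\Psi$ preserves this property. Multiplication by $\mathbf M$ then improves $b$ to $m+(1-m)b$. After $k$ steps from any start, the values for different labels thus differ by at most $d(1-m)^k$. Their supremum is at most the $k$-th iterate of $h\mapsto d(1-e^{-h})$ from $\infty$, which tends to $d\zeta$.

The recursion is Lipschitz, so its errors over $k$ steps total $o(1)$. Also $h_t=o(1)$ for $t\le k$. Letting $k\to\infty$ proves (a).

(b) Every function $\Psi[h]$ is $d/2$-Lipschitz. By (a), $h_t(z)\ge\gamma$ therefore implies $h_t(y)\ge(\gamma/2-d|y-z|)_+$. Since $\Psi$ is monotone, the spreading theorem shows that for $0<c<c^*$ and every large fixed $k$,
$$h_t(z)\ge\gamma\quad\Longrightarrow\quad h_{t+k}(y)\ge d\zeta-\kappa\ \text{ for }|y-z|\le ck.\tag{9}$$
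This proves (b).

(c) Fix a small $\gamma'>0$. While $\max_xh_t(x)<\gamma'$, we have $g_t\le2q\gamma'$. By (7), the next layer then has a Poisson size with mean at least $d'=de^{-2q\gamma'}>1$ times the current size. So the layer sizes dominate a $\operatorname{Poi}(d')$ branching process, which grows exponentially on survival. During this period, however, only $\frac Nd\int h_t=O(N(t+1))$ nodes have been reached.

On survival, level $\gamma'$ is therefore reached in $O(\log n)$ steps with high probability, and (b) makes $o$ good. Letting $\gamma'\to0$ gives $\mathbb P(o\text{ is good})\ge\zeta-o(1)$. For a good root, (a) and repeated use of (9) give $h_\infty=d\zeta+o(1)$ everywhere. Its component thus has $(\zeta+o(1))n$ nodes.

By Lemma 2.3 for two nodes, the fraction of nodes in components of size at least $k$ converges in probability to a limit that decreases to $\zeta$ as $k\to\infty$. Combining these facts, with high probability there is a unique linear-size component. It has $(\zeta+o(1))n$ nodes and differs from the set of good nodes by $o(n)$ nodes. This proves (c).

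(d) Take $c<c^*<c'$ with $2(1-c/c')<\eta$. Choose $\theta>0$ so that $\rho=de^{-\theta c'}\sinh(\theta)/\theta<1$. The expected number of length-$t$ paths from $o$ with absolute displacement at least $c't+\log n$ is at most $2\rho^tn^{-\theta}$. Summing over $t$ shows that, with high probability,
$$\tau(x)\ge(|x|-1-\log n)/c'\qquad(|x|\le\Lambda/2).$$

Take a large $k\ge2k_2$ and put $R=ck$. For a good root, (9) shows that $\tau$ is finite, that $\tau=O(\log^2n)$ on $[0,R]$, and that $\tau(x)-\tau(x-R)\le k$. On the other hand,
$$\int_R^{\Lambda/2}\big(\tau(x)-\tau(x-R)\big)\,dx=\int_{\Lambda/2-R}^{\Lambda/2}\tau-\int_0^R\tau\ge\Big(\frac c{c'}-o(1)\Big)\frac{k\Lambda}2.$$
The integrand is therefore less than $k/2$ on at most a fraction $2(1-c/c')+o(1)$ of the interval. Elsewhere, take $z=x-R$. The other half of the circle is symmetric. ∎

## E Proof of Lemma 4.5

Let $\phi(x)=x\log x$ and
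$$\Phi(\mu,\mu')=\iint\phi(p^{\mathsf T}\mathbf Wp')\,\mu(dp)\,\mu'(dp').$$
This is monotone in each argument. Write $\Phi(\mu)=\Phi(\mu,\mu)$. We first show that
$$\Phi(\nu^*(d',\lambda))\le\Phi(\nu^0(d,\lambda))\qquad(d'<d).\tag{10}$$
The argument follows Section A, with added edges in place of pins.

Restrict the model to $[-L,L]$. Let $G_t$ be the graph with degree parameter $t$, coupled increasingly in $t$ by one uniform variable per pair. Let $\Xi$ contain the labels in $[-\ell,\ell]$ and pins at rate $2\epsilon$. Condition throughout on the positions and on which nodes are pinned. Then $H(\Xi)\le(2\ell+4\epsilon L)N\log q$.

Write $Y_{uv}=W_{\sigma_u\sigma_v}$. An absent edge within range appears at rate $(1+O(1/N))Y_{uv}/(2N)$. Earlier graphs are independent thinnings of later ones. Expanding $I(\Xi;G_{t+dt}\mid G_t)$ to first order therefore gives
$$\frac d{dt}I(\Xi;G_t)=\frac1{2N}\,\mathbb E\sum_{\{u,v\}}\Big(\phi\big(\mathbb E[Y_{uv}\mid G_t,\Xi]\big)-\phi\big(\mathbb E[Y_{uv}\mid G_t]\big)\Big)+O_L(1),$$
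where the sum is over pairs within range. Each difference has nonnegative mean by Jensen's inequality.

Let $t\in[d',d]$, and consider a pair in $[-L+\ell,L-\ell]$. For the first term, keep only the two balls of a large fixed radius. Lemma 4.2(b) moves a droplet from $[-\ell,\ell]$ to either node without leaving the arc. By Lemma 2.3, the first term has mean at least $\Phi(\nu_0^{\epsilon,\ell}(d',\lambda))-o(1)$.

For the second term, reveal all labels at large graph distance from the pair. By Lemma 2.3 and (1), its mean is at most $\Phi(\nu^0(d,\lambda))+o(1)$.

The expected number of these pairs is $2N^2(L-\ell-\frac14)$. Integrating over $t$ and letting $n\to\infty$ yields
$$(d-d')\big(L-\ell-\tfrac14\big)\Big(\Phi(\nu_0^{\epsilon,\ell}(d',\lambda))-\Phi(\nu^0(d,\lambda))\Big)\le(2\ell+4\epsilon L)\log q.$$
Divide by $L$, and let $L\to\infty$, then $\ell\to\infty$, then $\epsilon\to0$. This proves (10).

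Let $\mu$ and $\mu'$ be the left and right sides of the lemma. Clearly $\mu\preceq\mu'$. Apply (10) at signal strength $s\lambda$ with $d'=sd$, and use $\nu^*(d,s^2\lambda)\preceq\nu^*(sd,s\lambda)$ from (2). Letting $s\uparrow1$ gives $\Phi(\mu')\le\Phi(\mu)$. By monotonicity, $\Phi(\mu,\mu')=\Phi(\mu',\mu')$.

By Blackwell's theorem, we can couple $p\sim\mu$ and $p'\sim\mu'$ so that $\mathbb E[p'\mid p]=p$. Let $p''\sim\mu'$ be independent of both. Strict convexity of $\phi$ forces $(p'-p)^{\mathsf T}\mathbf Wp''=0$ almost surely. If $\mu'=\bot$, there is nothing to prove. Otherwise, permutation symmetry implies that the support of $\mu'$ spans $\mathbb R^q$. Since $\mathbf W$ is invertible, $p=p'$. ∎

## F Proof of Lemma 4.6

We first show that every $\nu_x$ with $|x|\le L$ gives positive mass to every neighborhood of every vertex of $\Delta$. Recall that $x\mapsto\nu_x$ is continuous in total variation on $[-L,L]$. If $\nu_x\ne\bot$, then $\nu_y\ne\bot$ for each $y\in[-L,L]$ with $|y-x|<1$, because a root at $y$ may have a single child, located near $x$. Thus no $\nu_x$ in the interval equals $\bot$.

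By permutation symmetry, the observation from a child has different laws under any two root labels. Given many children, the posterior consequently concentrates at the root's label. Every number of children has positive probability, which proves the claim.

(a) Write $\Delta_s=\pi+s(\Delta-\pi)$ and fix $s'\in(s,1)$. Choose open neighborhoods $U_i$ of the vertices so small that any points $p^i\in U_i$ have a convex hull containing $\Delta_{s'}$. By compactness there is $c>0$ such that every belief law $\mu$ sufficiently close to some $\nu_x$ has $\mu(U_i)\ge c$ for all $i$.

Let $f\ge0=f(\pi)$ be convex. For such a $\mu$,
$$\mu(f)\ge c\max_i\inf_{U_i}f\ge c\max_{\Delta_{s'}}f.$$
The function $f_s(p)=f(\pi+s(p-\pi))$ satisfies $f_s\le sf$. By convexity, its Lipschitz constant is $O(\max_{\Delta_{s'}}f)$. Hence, with $C$ independent of $f$ and $x$,
$$\tilde\nu_x(f)=\nu_x(f_s)\le\big(s+C\operatorname{dist}(\mu,\nu_x)\big)\,\mu(f).$$
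So there is $\rho>0$ such that $\operatorname{dist}(\mu,\nu_x)\le2\rho$ implies $\mu\succeq\tilde\nu_x$.

Fix a finite Lipschitz partition of unity $(\psi_a)$ on $\Delta$ whose supports have diameter at most $\rho$. Replace an output $p$ by the index $a$ with probability $\psi_a(p)$. Under $[\nu_x]$, the new posterior $\mathbb E[p\mid a]$ is within $\rho$ of $p$. Under $\mathbf C\in\mathcal S_x$, the joint law of the label and $a$ differs from this one by $O_\rho(\kappa_0)$ in total variation. For small $\kappa_0$, its belief law is therefore within $2\rho$ of $\nu_x$, and so dominates $\tilde\nu_x$. Blackwell's theorem supplies the kernel.

(b) For $\mathbf C\in\mathcal S_x$, the mean outputs given each label are within $O(\kappa_0)$ of the rows of $q\int pp^{\mathsf T}\nu_x(dp)$. By the opening claim and compactness, the least singular value of this matrix is bounded below uniformly in $x$. For small $\kappa_0$, the rows of $\mathbf C$ are thus linearly independent, and no nontrivial row permutation of $\mathbf C$ lies in $\mathcal S_x$.

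By Kruskal's theorem (1977), $q$ linearly independent probability vectors are determined, up to order, by the sum of their third tensor powers. Thus $\Gamma(\mathbf C)$ determines $\mathbf{MC}$ up to a row permutation. Since $\mathbf M$ is invertible and commutes with permutations, $\Gamma(\mathbf C)$ determines $\mathbf C$ within $\mathcal S_x$. ∎

## G Proof of Lemma 4.7

Fix a round $t$ and a cell in its window. Let $t_0$ be the round just before the cell entered the window, with $t_0=0$ for the initial cells. Then $t-t_0\le J$. There are only boundedly many choices of repair kernels in rounds $t_0+1,\dots,t-1$. By a union bound, we may treat these kernels as fixed in advance. Every estimate below fails with probability $n^{-\omega(1)}$. In particular, we may assume that all degrees are at most $\log n$.

Mark each non-probe node of the cell independently with probability $N^{-9/10}$. The marked set $S$ has size $\Theta(N^{1/10})$. By Hoeffding's inequality, its empirical law of (label, raw belief) is within $o(1)$ of that of the whole cell.

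Compare the run on $G$ with the run on $G-S$, using the same kernels and random numbers. Up to round $t_0$, no node of the cell has influenced another node's messages or the choice of a kernel. By Poisson thinning, the nodes of $S$ are therefore independent test nodes for the run on $G-S$. Call their raw beliefs as test nodes their *test values*. By Hoeffding's inequality again, the empirical law of (label, test value) is within $o(1)$ of the test-node law for $G-S$.

The two runs have different beliefs in round $t-1$ at no more than $|S|(\log n)^{J+1}=o(N)$ nodes. Their test-node laws thus differ by $o(1)$.

It remains to compare the test values with the actual raw beliefs. Suppose that the radius-$J$ ball of $v\in S$ is a tree with no other marked node. By induction from round $t_0$, the messages directed toward $v$ that determine its raw belief agree in the two runs. A node uses the same random number for its belief and its messages. Hence each neighbor's message to $v$ in round $t-1$ equals that neighbor's belief in $G-S$, and the raw belief of $v$ equals its test value.

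For any other $v\in S$, the ball contains an *obstruction*: either a cycle of length at most $2J+1$, or a path of length at most $J$ between marked nodes. The expected number of obstructions within distance $O(J)$ of the cell is $O(1)$. By the Mecke formula, $m$ node-disjoint obstructions occur there with probability at most $O(1)^m/m!$. Take $m=\lceil\log n\rceil$. A maximal disjoint family then has $O(\log n)$ nodes and meets every obstruction.

By the degree bound, only $(\log n)^{O(1)}=o(|S|)$ marked nodes are affected. This proves the claim for one cell and round, and a union bound completes the proof. ∎
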